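# How Invariant Can Averaging Make a Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages over large balls in the Lorentz group need not become invariant. For a free action and models with values in $[-1,1]$, Mendiratta, Lee and Gang found that the worst-case defect under a boost of rapidity $t$ tends to $2\tanh(t/2)$. We ask how far other weights can lower this defect, and what changes when the action is not free. For any continuous action of a connected Lie group $G=KP$, with $K$ compact and $P$ closed and amenable, we determine the least worst-case defect over all input-independent weights, including signed ones. It is a total variation distance on $G/P$, restricted by the stabilizers of the inputs and their limits. For algebraic representations of reductive groups, explicit weights with cutoff $H$ come within $O(1/H)$ of the optimum, uniformly over all inputs. In that setting the defect can be made to vanish in the limit if and only if every stabilizer has a dense orbit on the flag manifold. For finite-dimensional representations of the Lorentz group, the optimum is either $0$ or exactly $2\tanh(t/2)$. It is $0$ for one four-momentum or for the electromagnetic field at a point, although the group is not amenable, and it is $2\tanh(t/2)$ for two non-parallel momenta.

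## 1 Introduction

A trained model can be symmetrized by evaluating it on transformed copies of its input and taking a weighted mean [8]. For a compact group, uniform weights give exact invariance. For a non-compact group, Mendiratta, Lee and Gang [14] studied uniform weights on balls of radius $H$. They proved that, for a free action of a connected Lie group, the worst-case defect vanishes as $H\to\infty$ exactly when the group has polynomial growth. For the Lorentz group they computed its limit, $2\tanh(t/2)$, and deduced from non-amenability that no other sequence of sets brings it to zero.

This leaves two ways in which averaging might do better. The first is the choice of weights. The similarity group $\mathrm{SIM}(2)$ has the same limit for balls, yet other sets bring its defect to zero [14], and non-amenability does not say how much of this gain the Lorentz group can share. The second is the action. Many physical inputs are fixed by a large subgroup, and for them the obstruction in [14] does not apply. In this paper we find that for the Lorentz group the first freedom alone gains nothing, while the two together can remove the defect entirely.

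**Our contributions.** In Section 3 we compute the least defect of every continuous action of a group $G=KP$, and give one sequence of weights that approaches it for all actions at once. In Section 4 we prove the uniform rate $O(1/H)$ for algebraic representations of reductive groups of any rank. We then characterize the inputs on which such a symmetry can be imposed, and show that on them the order $1/H$ cannot be improved. In Section 5 we show that for linear actions of the Lorentz group the least defect takes only two values (Table 1). We also give a smooth, nearly invariant model whose defect increases under averaging.

**Related work.** Zhou et al. [20] observe that weighted averages over non-compact groups are generally not exactly equivariant, and turn to other methods. Our lower bound uses the mean value property of Furstenberg's Poisson integrals [9]. For free actions, the value we obtain is known as the limit for particular weights, namely hyperbolic balls [14] and heat kernels [1]. Its infinitesimal analogue is the Cheeger constant of a symmetric space [19].

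Actions on which some random walk forgets its starting point are called Liouville [10, 16]. For a fixed walk with a density and fixed starting points, the link between forgetting and ergodicity on the boundary follows from classical results [5, 9]. What we add is the exact optimum over all weights, uniformity over all inputs, and the sharp rate. The rate rests on a quantitative form of the local structure theorem of Brion, Luna and Vust [2], for which we follow the construction of Knop [12] and of Knop, Krötz and Schlichtkrull [13].

## 2 Preliminaries

We refer to [14] for Følner sequences and to Knapp [11] for reductive groups. The norm of a measure is its total variation, so two probability measures are at distance at most $2$.

**Groups and boundaries.** Throughout, $G$ is a connected Lie group with $G=KP$, where $K$ is a compact subgroup and $P$ is a closed amenable subgroup. This covers amenable groups, reductive matrix groups and the Poincaré group. We write $m_K$ or $dk$ for the Haar probability measure of $K$. Its image $\sigma$ on the *boundary* $G/P$ is the only $K$-invariant probability measure there, and every translate $g\sigma$ has the same null sets. For the Lorentz group, $K=\mathrm{SO}(3)$, $P=\mathrm{SIM}(2)$, and $\sigma$ is the uniform distribution on the celestial sphere.

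**Rules.** The group acts continuously on a nonempty Hausdorff space $X$ of inputs, and $G_x$ is the stabilizer of $x$. A *model* is a Borel function $f:X\to[-1,1]$. A *rule* is a finite signed Borel measure $\nu$ on $G$ with $\nu(G)=1$, and it defines the average
$$\mathcal A_\nu f(x)=\int_G f(g^{-1}x)\,d\nu(g).$$
Averages over sets and finite weighted sums are special cases. A rule is *$K$-invariant* if $k\nu=\nu$ for all $k\in K$, and then so is every $\mathcal A_\nu f$.

**Defect.** For $h\in G$ put
$$d_\nu(x,h)=\sup_f|\mathcal A_\nu f(hx)-\mathcal A_\nu f(x)|,\qquad \Delta_h(\nu)=\sup_{k\in K}\,\sup_{x\in X}d_\nu(x,k^{-1}hk).$$
For a boost $h$, the *worst-case defect* $\Delta_h$ tests the boosts of the same rapidity in all directions. Testing a single $h$ would not be informative, since one could average over its powers. For a $K$-invariant rule the supremum over $k$ can be dropped, and $\Delta_h$ is the worst-case defect of [14]. The *least defect* is $\inf_\nu\Delta_h(\nu)$. The symmetry *can be imposed* on $X$ if some sequence of rules has $\Delta_h(\nu_j)\to0$ for every $h$.

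**Boundary distance.** For a closed subgroup $L$, let
$$\beta_L(h)=\sup_\phi\Big|\int\phi\,d(h^{-1}\sigma)-\int\phi\,d\sigma\Big|,\tag{1}$$
where $\phi:G/P\to[-1,1]$ ranges over the Borel functions with $\phi\circ l=\phi$ almost everywhere for each $l\in L$. Thus $\beta_{\{e\}}(h)=\|h\sigma-\sigma\|$, while $\beta_L=0$ if $L$ is ergodic on the boundary.

**Limits of stabilizers.** Closed subgroups $L_j$ converge to $L$ if every element of $L$ is a limit of elements $l_j\in L_j$, and every accumulation point of any sequence $l_j\in L_j$ lies in $L$. With this convergence the closed subgroups form a compact metrizable space [4]. We write $\mathcal S(X)$ for the closure of $\{G_x:x\in X\}$.

**Reductive groups.** We call $G\subset\mathrm{GL}_d(\mathbb R)$ *reductive* if it is the identity component of a real algebraic group that is closed under transposition. We then take $K=G\cap\mathrm O(d)$, an Iwasawa decomposition $G=KAN$, and the minimal parabolic subgroup $P=MAN$, where $M$ is the centralizer of $A$ in $K$. The boundary is the flag manifold. We set
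$$|g|=\log\max(\|g\|_{\rm op},\|g^{-1}\|_{\rm op}),\qquad B_H=\{g:|g|\le H\}.$$
For the Lorentz group $|g|$ is the rapidity. A finite-dimensional real representation is *algebraic* if its matrix entries are polynomials in the entries of $g$ and $g^{-1}$, as for all tensor representations.

**Table 1:** Least defect under boosts of rapidity $t$ (Proposition 3). Stabilizers of nonzero inputs are given up to conjugacy, acting on the celestial sphere $\mathbb C\cup\{\infty\}$, with $b,c$ complex. For spinors the group is the double cover.

| input | stabilizer | dense orbit | least defect |
|---|---|---|---|
| one massive four-momentum | $\mathrm{SO}(3)$ | yes | $0$ |
| one massless four-momentum | $z\mapsto e^{i\theta}z+b$ | yes | $0$ |
| one Weyl spinor | $z\mapsto z+b$ | yes | $0$ |
| electromagnetic field at a point | $z\mapsto cz$, or $z\mapsto z+b$ if null | yes | $0$ |
| one spacelike four-vector | $\mathrm{SO}(1,2)^+$, preserving a disc | no | $2\tanh(t/2)$ |
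| several four-momenta, not all parallel | subgroup of $\mathrm{SO}(2)$ | no | $2\tanh(t/2)$ |

## 3 The least defect of an action

The optimization over rules reduces to a question about stabilizers acting on the boundary.

**Proposition 1 (Least defect).** *Let $G=KP$ act continuously on $X$, and let $h\in G$.*

*(a) Every rule satisfies $\Delta_h(\nu)\ge\sup_{L\in\mathcal S(X)}\beta_L(h)$. Moreover, at each input,*
$$\sup_{k\in K}d_\nu(k^{-1}x,k^{-1}hk)\ge\beta_{G_x}(h).$$

*(b) Let $\kappa_j$ be the uniform distributions on a Følner sequence of $P$. Then the rules $\nu_j=m_K*\kappa_j$ satisfy*
$$\lim_{j\to\infty}\Delta_h(\nu_j)=\inf_\nu\Delta_h(\nu)=\sup_{L\in\mathcal S(X)}\beta_L(h).$$

Part (a) holds because a function on the boundary defines a model that no rule changes, once the result is averaged over $K$. Part (b) holds because Følner sets of $P$ remove everything except such functions (proofs in Appendix A). The rules $\nu_j$ depend on neither the action nor $h$.

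For a free action the least defect is $\|h\sigma-\sigma\|$. For the Lorentz group this equals $2\tanh(t/2)$, so the limit found for balls in [14] is a lower bound for every rule at every cutoff.

Limits of stabilizers cannot be omitted in general. Let $\Gamma_j$ be a decreasing sequence of finite-index subgroups of a lattice in the Lorentz group, with trivial intersection, and let $X$ be the disjoint union of the spaces $G/\Gamma_j$. Every stabilizer is a lattice and hence ergodic on the sphere. But $\Gamma_j\to\{e\}$, so the least defect is that of a free action.

## 4 Rates for linear actions

Proposition 1 comes from compactness and gives no rate. For linear actions a direct argument gives a rate, and also shows that limits of stabilizers are not needed.

**Proposition 2 (Rules with a finite cutoff).** *Let $G$ be reductive and let $V$ be an algebraic representation.*

*(a) There are $K$-invariant probability rules $\nu_H$ supported in $B_H$, independent of $V$, and a constant $C=C(G,V)$ such that*
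$$\beta_{G_x}(h)\le d_{\nu_H}(x,h)\le\beta_{G_x}(h)+C\,\frac{1+|h|}{H}\tag{2}$$
*for all $x\in V$, $h\in G$ and $H\ge1$.*

*(b) If $X\subset V$ is $G$-stable and $h\in A$ moves some point of $X$, there is $c>0$ such that $\Delta_h(\nu)\ge c/H$ for every $H\ge1$ and every rule supported in $B_H$.*

The constant in (2) does not depend on the input, even when the input lies far beyond the cutoff or close to a smaller orbit. This uniformity is the main difficulty. Averaging over $P$ nearly equalizes the predictions at two points of a $P$-orbit when a short element of $P$ joins them. Two points joined by a short element of $G$ may, however, be very far apart within their $P$-orbit. The following lemma shows that a random element of $K$ makes this rare.

**Lemma 1.** *For $G$ and $V$ as in Proposition 2, there are a constant $C$ and a Borel function $w:V\to[1,\infty]$ such that:*

*(i) $\int_K w(kx)\,dk\le C$ for every $x\in V$;*

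*(ii) if $y'=gy$ with $g\in G$, and $y'\in Py$, then $y'=py$ for some $p\in P$ with $|p|\le C\big(|g|+w(y)+w(y')\big)$.*

We prove the lemma in Appendix B. Proposition 2 and its consequence below are proved in Appendix C.

**Corollary 1 (When a symmetry can be imposed).** *Let $X$ be a $G$-stable subset of an algebraic representation of a reductive group $G$. The symmetry can be imposed on $X$ if and only if $G_x$ has a dense orbit on $G/P$ for every $x\in X$. In that case, for every $h\in A$ that moves a point of $X$, the least defect among rules supported in $B_H$ has exact order $1/H$.*

Equivalently, each orbit $Gx$ must contain a dense $P$-orbit, so that it is a real spherical space [13] with only one open $P$-orbit. For example, let $\mathrm{GL}_d(\mathbb R)^+$ act on symmetric matrices by $S\mapsto gSg^{\mathsf T}$. The symmetry can be imposed on positive definite matrices, because $\mathrm{SO}(d)$ is transitive on flags. It cannot be imposed on nondegenerate indefinite matrices, because the sign of the preserved quadratic form on the line of a flag takes both values on open sets.

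## 5 Averaging over the Lorentz group

Let $G$ be $\mathrm{SO}(1,D)^+$ with $D\ge2$, or its spin double cover. The boundary is the sphere $S^{D-1}$. For a boost $h$ of rapidity $t>0$ put $b_D(t)=\|h\sigma-\sigma\|$, so that $b_3(t)=2\tanh(t/2)$.

Let $\tau_H$ be the law of $k_1a_\eta k_2$, where $k_1,k_2$ are uniform in $K$, the boost $a_\eta$ has rapidity $\eta$ uniform in $[0,H]$, and all three are independent. This rule differs from the ball average only in dropping the Haar factor $\sinh^{D-1}\eta$.

**Proposition 3 (Two possible values).** *Let $X$ be a $G$-stable subset of a finite-dimensional representation $V$, let $h$ be a boost of rapidity $t>0$, and let $H\ge1$. With $C=C(G,V)$:*

*(a) If every stabilizer has a dense orbit on $S^{D-1}$, then $\Delta_h(\tau_H)\le C(1+t)/H$.*

*(b) Otherwise every rule has $\Delta_h(\nu)\ge b_D(t)$, and $\Delta_h(\tau_H)\le b_D(t)+C(1+t)/H$.*

No intermediate value occurs because boosts magnify the sphere. A stabilizer without a dense orbit preserves a region with an edge, and magnifying the edge turns the region into a hemisphere, which is as bad as any set can be (Appendix D).

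**Balls miss the first case.** On the unit mass shell, let $o$ be the particle at rest, and let $f=1$ at energies up to $\cosh H$ and $f=-1$ above. With $\mu$ the Haar measure, the ball average of $f$ equals $1$ at $o$ and $1-\mu(hB_H\triangle B_H)/\mu(B_H)$ at $ho$. On one massive particle, balls therefore have the same worst-case defect as on a free action, while the defect of $\tau_H$ tends to zero.

**An explicit model.** The second case does not need irregular models. For $D=3$ and a spacelike four-vector $q=(q^0,\vec q\,)$, such as the difference of two distinct momenta of the same positive mass, put
$$s(q)=\operatorname{artanh}\frac{q^0}{|\vec q\,|},\qquad f_\varepsilon(q)=\tanh\big(\varepsilon\,s(q)\big).$$
Write $\mathrm{def}_t(\varphi)$ for the supremum of $|\varphi(hq)-\varphi(q)|$ over spacelike $q$ and boosts $h$ of rapidity $t$.

**Proposition 4 (Averaging can increase the defect).**

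*(a) The model $f_1(q)=q^0/|\vec q\,|$ is unchanged by every $K$-invariant rule, and $\mathrm{def}_t(\mathcal A_\nu f_1)\ge2\tanh(t/2)$ for every rule.*

*(b) For every $\varepsilon>0$ we have $\mathrm{def}_t(f_\varepsilon)\le\varepsilon t$. Nevertheless, if $\nu_j$ are probability rules whose mass on each compact set tends to zero, then*
$$\liminf_{j\to\infty}\mathrm{def}_t(\mathcal A_{\nu_j}f_\varepsilon)\ge2\tanh(t/2).$$

The proof shows that the ball averages of $f_\varepsilon$ converge pointwise to $f_1$, however small $\varepsilon$ is.

## 6 Discussion

Whether a symmetry can be imposed by averaging depends on the inputs as well as on the group. For the Lorentz group, the dividing line passes between one particle and two. On the first side, rapidity should be sampled uniformly and not by volume. On the second, which includes jets, no tuning of the weights brings the worst-case defect below $2\tanh(t/2)$, and wide averages can damage a model that is already nearly invariant. Frames and canonicalization [15, 17] escape this bound because their transformations depend on the input.

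**Limitations.** Our results concern invariance of bounded scalar models under exact integrals, and we do not bound the number of model evaluations. They do not restore the risk guarantee, which [14] shows can fail for non-compact groups acting properly. The rate in (2) is proved only for algebraic representations of reductive groups, with a constant that we do not compute, and we show that it is sharp only when the least defect is zero.

## References

[1] J.-P. Anker, E. Papageorgiou, and H.-W. Zhang. Asymptotic behavior of solutions to the heat equation on noncompact symmetric spaces. *Journal of Functional Analysis*, 284:109828, 2023.

[2] M. Brion, D. Luna, and T. Vust. Espaces homogènes sphériques. *Inventiones Mathematicae*, 84:617–632, 1986.

[3] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12:981–1015, 1999.

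[4] C. Chabauty. Limite d'ensembles et géométrie des nombres. *Bulletin de la Société Mathématique de France*, 78:143–151, 1950.

[5] Y. Derriennic. Lois « zéro ou deux » pour les processus de Markov. Applications aux marches aléatoires. *Annales de l'Institut Henri Poincaré B*, 12:111–129, 1976.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] V. F. Foit, D. W. Hogg, and S. Villar. Group averaging for physics applications: Accuracy improvements at zero training cost. arXiv:2511.09573, 2025.

[9] H. Furstenberg. A Poisson formula for semi-simple Lie groups. *Annals of Mathematics*, 77:335–386, 1963.

[10] K. Juschenko and T. Zheng. Infinitely supported Liouville measures of Schreier graphs. arXiv:1608.03554, 2016.

[11] A. W. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, second edition, 2002.

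[12] F. Knop. The asymptotic behavior of invariant collective motion. *Inventiones Mathematicae*, 116:309–328, 1994.

[13] F. Knop, B. Krötz, and H. Schlichtkrull. The local structure theorem for real spherical varieties. *Compositio Mathematica*, 151:2145–2159, 2015.

[14] R. Mendiratta, A. S. Lee, and P. Gang. Which physical symmetries can be imposed by averaging? In *Representations for the Physical Sciences Workshop, NeurIPS*, 2026.

[15] O. Puny et al. Frame averaging for invariant and equivariant network design. In *International Conference on Learning Representations*, 2022.

[16] F. M. Schneider and A. Thom. The Liouville property and random walks on topological groups. arXiv:1902.10243, 2019.

[17] J. Spinner et al. Lorentz local canonicalization: How to make any network Lorentz-equivariant. In *Advances in Neural Information Processing Systems*, 2025.

[18] R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Commentarii Mathematici Helvetici*, 86:499–535, 2011.

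[19] X. Wang. On the isoperimetric constant of symmetric spaces of noncompact type. arXiv:1308.3404, 2013.

[20] W. Zhou, V. F. Foit, D. W. Hogg, and S. Villar. Enforcing symmetries on pre-trained ML models for physics. arXiv:2611.08992, 2026.

## A Proofs for Section 3

The multiplication map $K\times P\to G$ is surjective and has constant rank, so it is a submersion. Hence $\nu_1=m_K*\kappa_1$ has a density on $G$. Its image in $G/P$ is $\sigma$.

**Proof of Proposition 1(a).** Let $L_j=G_{x_j}$ converge to $L$, and let $\phi$ be as in (1). Define
$$u(g)=\int\phi\,d(g\sigma)=\int\phi(gg'P)\,d\nu_1(g').$$
This function takes values in $[-1,1]$ and is left $L$-invariant. It is continuous because $\nu_1$ has a density. For every $g$, the probability measure $\int_K kg\sigma\,dk$ is $K$-invariant and therefore equals $\sigma$. Since $\nu(G)=1$,
$$\int_K\int_G u(akg)\,d\nu(g)\,dk=u(a)\qquad(a\in G).\tag{3}$$

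We approximate $u$ by $L_j$-invariant functions. Given $\delta>0$, choose a compact set $Q$ with $|\nu|(G\setminus Q)<\delta$. Let $\chi:G\to[0,1]$ be continuous, compactly supported and equal to $1$ on $KQ\cup h^{-1}KQ$, and put
$$u_j(g)=-1+\sup_{l\in L_j}\chi(lg)\big(u(lg)+1\big).$$
This function is left $L_j$-invariant and lower semicontinuous, with values in $[-1,1]$.

If $\chi(g)=1$, then $u_j(g)\ge u(g)$. Conversely, any elements $l_j\in L_j$ with $\chi(l_jg)>0$ stay in a compact set and accumulate only in $L$, so $u(l_jg)\to u(g)$. Thus $u_j(g)\to u(g)$ wherever $\chi(g)=1$.

Define $f_j(g^{-1}x_j)=u_j(g)$, and $f_j=-1$ off the orbit of $x_j$. This is well defined by $L_j$-invariance. It is Borel because $\{f_j>c\}$ is $\sigma$-compact for every $c\ge-1$. We have
$$\int_K\mathcal A_\nu f_j(k^{-1}a^{-1}x_j)\,dk=\int_K\int_G u_j(akg)\,d\nu(g)\,dk.$$
For $a=e$ and $a=h^{-1}$, dominated convergence and (3) put the right side within $2\delta+o(1)$ of $u(a)$. Since $k^{-1}hx_j=(k^{-1}hk)\,k^{-1}x_j$, subtraction gives
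$$\sup_k d_\nu(k^{-1}x_j,k^{-1}hk)\ge|u(h^{-1})-u(e)|-4\delta-o(1).$$
Letting $j\to\infty$ and $\delta\to0$, and taking the supremum over $\phi$, gives $\Delta_h(\nu)\ge\beta_L(h)$. The constant sequence $x_j=x$ gives the second statement. □

**Proof of Proposition 1(b).** The rules $\nu_j$ are $K$-invariant. Choose models $f_j$ and inputs $x_j$ with
$$|\mathcal A_{\nu_j}f_j(hx_j)-\mathcal A_{\nu_j}f_j(x_j)|\ge\Delta_h(\nu_j)-1/j,$$
and put $v_j(g)=\int_P f_j(p^{-1}g^{-1}x_j)\,d\kappa_j(p)$. Then $|v_j|\le1$, the function $v_j$ is left $G_{x_j}$-invariant, and
$$\sup_g|v_j(gp)-v_j(g)|\le\|p\kappa_j-\kappa_j\|\longrightarrow0\qquad(p\in P).\tag{4}$$
Pass to a subsequence along which $\Delta_h(\nu_j)$ tends to its upper limit, $G_{x_j}\to L\in\mathcal S(X)$, and $v_j\to v$ in the weak* topology of $L^\infty(G)$.

By (4), $v$ is right $P$-invariant, so $v(g)=\phi(gP)$ almost everywhere for a Borel function $\phi$ with $|\phi|\le1$. Given $l\in L$, choose $l_j\in G_{x_j}$ tending to $l$. Left translation is norm continuous on $L^1(G)$, so the invariance of $v_j$ under $l_j$ passes to invariance of $v$ under $l$. Hence $\phi$ is admissible in (1).

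For each $a\in G$, (4) and dominated convergence give
$$\mathcal A_{\nu_j}f_j(a^{-1}x_j)=\int_Kv_j(ak)\,dk=\int_Gv_j(ag)\,d\nu_1(g)+o(1).$$
Since $\nu_1$ has a density, this tends to $\int\phi\,d(a\sigma)$. Taking $a=h^{-1}$ and $a=e$ shows that $\limsup_j\Delta_h(\nu_j)\le\beta_L(h)$. Part (a) gives the matching lower bound. □

## B Short elements of $P$

Here and in Appendices C and D, constants $C$ depend only on $G$ and $V$ unless stated otherwise, and may change between lines. Lie algebras are written in Gothic letters. In a suitable orthonormal basis of $\mathbb R^d$, the group $A$ is diagonal and $N$ is upper unitriangular. Since eigenvalues are bounded by the operator norm,
$$|a|\le|g|\quad\text{whenever } g=nak \text{ or } g=ank,\tag{5}$$
with $n\in N$, $a\in A$ and $k\in K$.

The form $\operatorname{tr}(YY')$ is invariant and nondegenerate on $\mathfrak g$, and positive definite on $\mathfrak a$. We write $Y_\lambda\in\mathfrak a$ for the element dual to $\lambda\in\mathfrak a^*$. If $Y\ne0$ lies in the root space $\mathfrak g_\alpha$, then $[Y,Y^{\mathsf T}]$ is a positive multiple of $Y_\alpha$, and $Y,Y^{\mathsf T},Y_\alpha$ span a copy of $\mathfrak{sl}_2$.

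**Proof of Lemma 1.** We prove the lemma on every $G$-stable real algebraic set $Z\subset V$, by Noetherian induction. If it holds on finitely many $G$-stable Borel sets, it holds on their union, since we can assign each orbit to the first set that contains it. The irreducible components of $Z$ are $G$-stable because $G$ is connected. It therefore suffices to treat an irreducible $Z$ outside a proper $G$-stable algebraic subset.

Steps 1 and 2 adapt the construction in [12, 13], which we need without assuming an open orbit. Steps 3 and 4 give the uniform estimates.

*Step 1: eigenfunctions.* Let $R$ be the ring of polynomial functions on $Z$, with the action $(g\varphi)(y)=\varphi(g^{-1}y)$. It is an integral domain and a union of finite-dimensional representations, on which $\mathfrak a$ is diagonalizable over $\mathbb R$. Let $\Lambda$ be the set of $\mathfrak a$-weights of the invariant subring $R^N$. They are dominant, by the representation theory of $\mathfrak{sl}_2$.

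If $\varphi\in R^N$ is a nonzero weight vector, then $\int_M(m\varphi)^2\,dm$ is nonzero, nonnegative and $MN$-invariant, with twice the weight. Choose such functions $\psi_1,\dots,\psi_r$ whose weights $\lambda_1,\dots,\lambda_r$ form a basis of the span of $\Lambda$. Put
$$\psi_0=\psi_1\cdots\psi_r,\qquad\lambda=\lambda_1+\dots+\lambda_r,$$
with $\psi_0=1$ if $r=0$. By dominance, a root orthogonal to $\lambda$ is orthogonal to every $\lambda_i$, and hence to all of $\Lambda$.

Let $\mathfrak l$ be the kernel of $\operatorname{ad}Y_\lambda$, let $\mathfrak u\subset\mathfrak n$ be the sum of its positive eigenspaces, and let $\mathfrak n_0=\mathfrak n\cap\mathfrak l$. Write $\mathfrak a=\mathfrak a_0\oplus\mathfrak a_1$ with $\mathfrak a_0=\bigcap_{i\ge1}\ker\lambda_i$. The corresponding connected groups satisfy $P=UMA_1A_0N_0$.

We claim that the root spaces of $\mathfrak l$ annihilate $R^U$. Project an interior point of the positive chamber orthogonally onto the span of the $Y_\alpha$, for $\alpha$ a root of $\mathfrak l$, and call the result $Y_*$. Then $Y_*\in[\mathfrak l,\mathfrak l]$, every element of $\Lambda$ vanishes on $Y_*$, and $\alpha(Y_*)>0$ for the positive roots of $\mathfrak l$.

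Let $W$ be a finite-dimensional $\mathfrak l$-submodule of $R^U$. The top eigenspace of $Y_*$ in $W$ is annihilated by $\mathfrak n_0$, so it lies in $R^N$ and its eigenvalue is zero. Since $Y_*$ has trace zero on $W$, it acts as zero there. So does every root vector $Y=[Y_*,Y]/\alpha(Y_*)$ of $\mathfrak l$, which proves the claim. In particular $R^U=R^N$, and
$$A_0N_0\text{ acts trivially on }R^U.\tag{6}$$

*Step 2: a retraction.* On the $P$-stable set $\{\psi_0\ne0\}\subset Z$, define $J(y)\in\mathfrak g$ by
$$\operatorname{tr}(J(y)Y)=\frac{(Y\psi_0)(y)}{\psi_0(y)}\qquad(Y\in\mathfrak g).$$
Because $\psi_0$ is an eigenvector of $P$, we have $J(py)=\operatorname{Ad}(p)J(y)$. By Step 1, $Y\psi_0=\operatorname{tr}(Y_\lambda Y)\psi_0$ for all $Y\in\mathfrak l+\mathfrak u$. Therefore $J(y)-Y_\lambda$ lies in $(\mathfrak l+\mathfrak u)^\perp=\mathfrak u$.

The map $Y\mapsto e^{\operatorname{ad}Y}Y_\lambda-Y_\lambda$ is a bijection of $\mathfrak u$ with polynomial inverse. Indeed, its component in the eigenspace of $\operatorname{ad}Y_\lambda$ with eigenvalue $s>0$ is $-s$ times that component of $Y$, plus a polynomial in the components with smaller eigenvalues. So there is a unique $\omega(y)\in U$ with $J(y)=\operatorname{Ad}(\omega(y))Y_\lambda$. The entries of $\omega(y)^{\pm1}$, both on $\mathbb R^d$ and on $V$, are polynomials in $J(y)$.

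Put $\varrho(y)=\omega(y)^{-1}y$. For $u\in U$ and $l\in MAN_0$, uniqueness gives $\omega(uly)=u\,l\,\omega(y)\,l^{-1}$, and hence
$$\varrho(uly)=l\,\varrho(y).$$
Each coordinate of $\varrho$ is thus a $U$-invariant function of the form $\varphi/\psi_0^j$ with $\varphi\in R$. Since $R$ is a domain, $\varphi\in R^U$. By (6), $\varrho$ is also invariant under $A_0N_0$.

Now let $y'=uma_1a_0n_0\,y$ be any point of $Py$. The two invariance properties give $\varrho(y')=ma_1\varrho(y)$, so
$$y'=py\quad\text{with}\quad p=\omega(y')\,m\,a_1\,\omega(y)^{-1}.$$
The $\lambda_i$ are coordinates on $\mathfrak a_1$, and $\psi_i(y')=e^{-\lambda_i(\log a_1)}\psi_i(y)$. Therefore
$$|p|\le C\Big(1+\log^+\|J(y)\|+\log^+\|J(y')\|+\sum_{i=1}^r\Big|\log\frac{\psi_i(y')}{\psi_i(y)}\Big|\Big).\tag{7}$$

*Step 3: the function $w$.* Let $Z^\circ$ be the set of $y\in Z$ such that $\psi_0$ is not identically zero on $Gy$. Its complement in $Z$ is a proper $G$-stable algebraic set. For $y\in Z^\circ$ define
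$$c_i(y)=\max_{k\in K}\psi_i(ky),\qquad w(y)=1+\sum_{i=0}^r\log\frac{c_i(y)}{\psi_i(y)}.$$
The $c_i(y)$ are positive because $G=PK$. We have $w(y)=\infty$ when $\psi_0(y)=0$, and then (ii) is trivial.

Writing $kg=nak'$ and using (5) gives $c_i(gy)\le e^{C|g|}c_i(y)$. Applying this also to $g^{-1}$, we obtain
$$|\log c_i(gy)-\log c_i(y)|\le C|g|.$$
Next, $Y\psi_0$ lies in the span of $G\psi_0$, which equals the span of $K\psi_0$ because $G=KP$. For each $Y$ in a basis of $\mathfrak g$, write $Y\psi_0$ as a finite linear combination of $K$-translates of $\psi_0$. This shows that
$$\|J(y)\|\le C\,c_0(y)/\psi_0(y).$$
Substituting both estimates into (7) proves (ii).

*Step 4: integrability.* The $c_i$ are $K$-invariant. As $x$ ranges over $Z^\circ$, the functions $k\mapsto\psi_i(kx)/c_i(x)$ lie in the unit sphere $\Sigma$, for the supremum norm, of one finite-dimensional space of analytic functions on the connected group $K$. It suffices to find $\gamma>0$ with
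$$m_K\{|\varphi|\le\delta\}\le C\delta^\gamma\qquad(\varphi\in\Sigma,\ 0<\delta\le1),\tag{8}$$
since this bounds $\int_K\log(1/|\varphi|)\,dk$ uniformly and so proves (i).

Fix $(\varphi_0,k_0)\in\Sigma\times K$. By analyticity, in a suitable chart some derivative $\partial_1^j\varphi_0(k_0)$ with $j\ge0$ is nonzero. Hence $|\partial_1^j\varphi|\ge c>0$ on a coordinate box around $k_0$, for all $\varphi$ near $\varphi_0$. If $j=0$, the sublevel set misses the box for small $\delta$. If $j\ge1$, the one-dimensional sublevel estimate [3] says that $\{|\varphi|\le\delta\}$ meets each segment of the box in the first coordinate direction in length at most $C_j(\delta/c)^{1/j}$. Fubini's theorem and a finite cover of the compact set $\Sigma\times K$ give (8). □

## C Proofs for Section 4

**Følner sets with a rate.** Fix a convex body $\Omega$ in the closed positive chamber of $\mathfrak a$, and let $\mathcal N$ be the exponential of a Hilbert–Schmidt ball about $0$ in $\mathfrak n$. Let $\kappa_H$ be the law of $anm$, where $\log a\in H\Omega$, $n\in\mathcal N$ and $m\in M$ are independent and uniform. For $\mathrm{SIM}(2)$ this recovers the sets of [14, Prop. 3]; see [18] for Følner sets of controlled radius in general. We show that
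$$\|p\kappa_H-\kappa_H\|\le C(1+|p|)/H\qquad(p\in P,\ H\ge1).\tag{9}$$

Write $p=a'n'm'$, so that $|a'|\le|p|$ and $|n'|\le2|p|$ by (5). The triangle inequality lets us treat the factors separately. The element $m'$ preserves $\kappa_H$. The element $a'$ translates $H\Omega$ and contributes at most $C|p|/H$.

For the last factor, $n'anm=a(a^{-1}n'a)nm$. In exponential coordinates, Haar measure on $N$ is Lebesgue measure and multiplication is smooth. Left translation by $n''$ therefore changes the uniform distribution on $\mathcal N$ by at most $C\|\log n''\|$. Also,
$$\|\log(a^{-1}n'a)\|\le Ce^{C|p|}\max_{\alpha>0}e^{-\alpha(\log a)}.$$
Each $\alpha(\log a)$ is nonnegative and has density at most $C/H$. The contribution of $n'$ is thus at most
$$\frac CH\int_0^\infty\min\big(2,\,Ce^{C|p|-s}\big)\,ds\le\frac{C(1+|p|)}H,$$
which proves (9).

We set $\nu_H=m_K*\kappa_H$. If $\Omega$ and $\mathcal N$ are small enough, $\nu_H$ is supported in $B_H$ for all $H\ge1$.

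**Representatives of orbits.** For a semialgebraic equivalence relation there is a semialgebraic map that is constant on each class and selects a point of that class [6, Ch. 6, §1]. This applies to the orbits of $P$ on $V$ and to the orbits of $G_x$ on $G/P$, where $G/P$ is realized as the orbit of $\mathfrak p$ in a Grassmannian.

**Proof of Proposition 2.** (a) The lower bound is Proposition 1(a) for a $K$-invariant rule. For the upper bound, let $\pi:V\to V$ select representatives of $P$-orbits. For every Borel $\chi:V\to[-1,1]$, the function $\phi(gP)=\chi(\pi(g^{-1}x))$ is well defined and $G_x$-invariant. By (1), the laws of $\pi(k^{-1}x)$ and $\pi(k^{-1}hx)$, for uniform $k$, are at distance at most $\beta_{G_x}(h)$.

Take a maximal coupling of these laws and lift it using conditional distributions. This gives random elements $k_1,k_2$, each uniform in $K$, such that
$$y=k_1^{-1}x\quad\text{and}\quad y'=k_2^{-1}hx$$
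lie in different $P$-orbits with probability at most $\beta_{G_x}(h)/2$.

For a model $f$ put $\bar f=\mathcal A_{\kappa_H}f$. Then
$$\mathcal A_{\nu_H}f(hx)-\mathcal A_{\nu_H}f(x)=\mathbb E\big[\bar f(y')-\bar f(y)\big].$$
The event that the orbits differ contributes at most $\beta_{G_x}(h)$. On its complement we apply Lemma 1(ii) with $g=k_2^{-1}hk_1$, for which $|g|=|h|$. The resulting $p$ satisfies, by (9),
$$|\bar f(y')-\bar f(y)|\le\|p^{-1}\kappa_H-\kappa_H\|\le\frac CH\big(1+|h|+w(y)+w(y')\big).$$
Lemma 1(i) bounds the expectations of $w(y)$ and $w(y')$, whatever the coupling. This proves (2).

(b) Suppose $hx\ne x$ with $x\in X$, and fix a norm on $V$. Since $h$ is diagonalizable with positive eigenvalues, $\|h^jx\|$ grows exponentially as $j\to+\infty$ or as $j\to-\infty$. By the decomposition $G=KAK$, elements of $B_H$ change norms by a factor of at most $\Theta=e^{CH}$.

Choose $j$ with $\|h^jx\|>\Theta^2\|x\|$ and $|j|\le C'H$, where $C'$ also depends on $h$ and $x$. Let $f(y)=1$ if $\|y\|>\Theta\|x\|$, and $f(y)=-1$ otherwise. Every rule supported in $B_H$ has $\mathcal A_\nu f(x)=-1$ and $\mathcal A_\nu f(h^jx)=1$. One of the $|j|$ intermediate steps therefore changes the average by at least $2/(C'H)$. □

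**Proof of Corollary 1.** A dense orbit of $G_x$ on $G/P$ is semialgebraic, so it is open and has full measure. An invariant function is then constant almost everywhere, and $\beta_{G_x}=0$. If this holds for all $x\in X$, Proposition 2 shows that the symmetry can be imposed, with exact order $1/H$.

Suppose instead that $G_x$ has no dense orbit. A map selecting representatives of its orbits is then not constant almost everywhere. A sublevel set of one of its coordinates gives
$$\text{a semialgebraic }G_x\text{-invariant set }E\subset G/P\text{ with }0<\sigma(E)<1.\tag{10}$$
Both $E$ and its complement have interior points.

If $\log a$ lies in the open positive chamber, the powers of $a$ contract the open Bruhat cell containing $eP$, which has full measure, to $eP$. Hence $ka^j\sigma$ converges weakly to the point mass at $kP$. It follows that $g\mapsto(g\sigma)(E)$ takes values arbitrarily close to both $0$ and $1$. So $\beta_{G_x}(h)>0$ for some $h$, and by Proposition 1(a) the symmetry cannot be imposed. □

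## D Proofs for Section 5

All finite-dimensional representations of the groups in Section 5 are algebraic, and $|g|$ is a fixed multiple of the rapidity. For a boost $h$ of rapidity $t$, the density of $h^{-1}\sigma$ with respect to $\sigma$ is $(\cosh t-\sinh t\cos\theta)^{1-D}$, with $\theta$ measured from one pole of the boost. It exceeds one on the cap
$$E_t=\{\cos\theta>\tanh(t/2)\},$$
so $b_D(t)=2(h^{-1}\sigma-\sigma)(E_t)$. For $D=3$ the two measures give this cap the masses $(1\pm\tanh(t/2))/2$, and $b_3(t)=2\tanh(t/2)$.

**Proof of Proposition 3.** We first transfer the upper bound in (2) to $\tau_H$. Its proof allows any fixed $\Omega$ and $\mathcal N$, so we take $\eta\in[0,H]$ and translations $n_v$ with $|v|\le1$. Since $\mathcal A_{\nu_H*m_K}f=\mathcal A_{\nu_H}(\mathcal A_{m_K}f)$, the bound also holds for $\nu_H*m_K$. This rule and $\tau_H$ are invariant under $K$ on both sides, so their distance equals the distance between their laws of rapidity.

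In the upper half-space model, $a_\eta n_v$ sends the base point $(0,1)$ to $(e^\eta v,e^\eta)$. Its rapidity $r(\eta)$ therefore satisfies
$$\cosh r=\cosh\eta+z,\qquad z=\tfrac12e^\eta|v|^2.$$
Then $r'\sinh r=\sinh\eta+z$, while
$$\sinh^2r=\sinh^2\eta+2z\cosh\eta+z^2\ge(\sinh\eta+z)^2.$$
So $0\le r'\le1$, and also $r(0)\le1$ and $r(H)\ge H$. For each $v$, the law of $r$ thus dominates $1/H$ times Lebesgue measure on $[1,H]$. Hence $\|\nu_H*m_K-\tau_H\|\le2/H$, and
$$d_{\tau_H}(x,h)\le\beta_{G_x}(h)+C(1+t)/H.$$
We have $\beta_{G_x}(h)\le b_D(t)$ always, and $\beta_{G_x}=0$ when there is a dense orbit. This proves (a) and the upper bound in (b).

For the lower bound, let $G_x$ have no dense orbit and take $E$ from (10). View $E$ in a stereographic chart $\mathbb R^{D-1}$. Its boundary is semialgebraic of dimension at most $D-2$, so $E$ has locally finite perimeter. The perimeter is not zero, because neither $E$ nor its complement is null. De Giorgi's blow-up theorem [7, §5.7] then gives a point about which the dilates of $E$ converge locally in measure to a half-space.

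Dilations about a point are elements of $G$, a half-space is a cap, and $G$ is transitive on caps. So there are $g_j\in G$ with $\sigma(g_jE\,\triangle\,E_t)\to0$. The function $2\cdot\mathbf 1_{g_jE}-1$ is invariant under the stabilizer of $g_jx\in X$. Therefore $\beta_{G_{g_jx}}(h)\to b_D(t)$, and Proposition 1(a) completes the proof. □

**Proof of Proposition 4.** The models do not depend on the scale of $q$, so we normalize $q^0=\sinh s$ and $|\vec q\,|=\cosh s$. A transformation of rapidity $\eta$ changes the time component to
$$\cosh\eta\,\sinh s+z\sinh\eta\,\cosh s,$$
where $z\in[-1,1]$ is a direction cosine. This lies between $\sinh(s-\eta)$ and $\sinh(s+\eta)$. Thus $s$ changes by at most $\eta$, and $\mathrm{def}_t(f_\varepsilon)\le\varepsilon t$.

If $q$ is first rotated uniformly, $z$ is uniform on $[-1,1]$. For $g$ of rapidity $\eta$ we get
$$\int_Kf_\varepsilon(g^{-1}k^{-1}q)\,dk=\frac12\int_{-1}^1\tanh\!\Big(\varepsilon\operatorname{arsinh}\big(\cosh\eta\sinh s+z\sinh\eta\cosh s\big)\Big)\,dz.\tag{11}$$
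For $\varepsilon=1$, the function $\tanh(\operatorname{arsinh}y)$ has antiderivative $\sqrt{1+y^2}$. So for $\eta>0$, and by continuity for $\eta=0$, (11) equals
$$\frac{\cosh(s+\eta)-\cosh(s-\eta)}{2\sinh\eta\,\cosh s}=\tanh s=f_1(q).$$
For any $\varepsilon>0$, dominated convergence shows that as $\eta\to\infty$, (11) tends to $\frac12\int_{-1}^1\operatorname{sign}(\tanh s+z)\,dz=f_1(q)$.

Integrating over $g$, we obtain for the rules in (a) and (b), respectively,
$$\int_K\mathcal A_\nu f_1(k^{-1}q)\,dk=f_1(q),\qquad\int_K\mathcal A_{\nu_j}f_\varepsilon(k^{-1}q)\,dk\longrightarrow f_1(q).\tag{12}$$
For $K$-invariant rules the integral over $K$ can be dropped, which gives $\mathcal A_\nu f_1=f_1$.

Finally, choose $q$ with $s(q)=-t/2$ and a boost $h$ of rapidity $t$ along $\vec q$ with $s(hq)=t/2$. Then $f_1(hq)-f_1(q)=2\tanh(t/2)$. For every $k$, the points $k^{-1}hq$ and $k^{-1}q$ differ by a boost of rapidity $t$. Subtracting (12) at $q$ from (12) at $hq$ gives both lower bounds. □
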